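# Lower Bounds for Describing Cones by Convex Quadratic and Related Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many constraints are needed to approximate a truncated convex cone with additive error $\epsilon$, when any number of additional variables is allowed. The constraint functions are convex on the whole space. They are quadratic, or polynomial of bounded degree, or of boundedly varying curvature.

For the Lorentz cone $\|x\|_2\le t\le 1$ with $x\in\mathbb R^n$, $n\ge2$, fewer than $n$ convex quadratic constraints cannot improve on the error $1/4$ of a single paraboloid. Every smaller error takes on the order of $n\ln(1/\epsilon)$ of them, as it does with linear constraints. For small $\epsilon$ the same order holds for the other two classes, and also for a slice of the cone that avoids the apex. If the lifted feasible set is bounded, we also bound the parameter of each of its self-concordant barriers from below.

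For an arbitrary cone including its apex, $m$ such constraints can be replaced by $2m+n+2$ linear ones. The error then grows to order $(m+n)\sqrt\epsilon$, with a factor that depends on the class and on the asymmetry of the base.

**Key words:** convex quadratic constraint, curvature constraint, relative Lipschitz condition, Lorentz cone, extended formulation

## INTRODUCTION

Jarre [8] compares three conditions under which a convex program can be solved by following a path of centers: the curvature constraint of Mehrotra and Sun [9], a relative Lipschitz condition, and self-concordance [11]. He sets the first aside, partly because it permits no singularities on the boundary. Convex quadratic constraints are his basic special case, and the Lorentz cone appears as an extension. These comparisons concern functions, but a feasible set may be rewritten with additional variables and a small error. We ask whether this freedom lets the quadratic case, or the curvature constraint, cover conic constraints cheaply. Since a single quadratic constraint may involve any number of variables, one might hope that a few suffice in every dimension.

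The closest earlier result is due to Ben-Tal and Nemirovski [1]. They show that order $n\ln(1/\epsilon)$ *linear* inequalities are sufficient and necessary for the Lorentz cone. We prove that their construction keeps its optimal order among all convex quadratic programs. For small $\epsilon$ it does so also among convex polynomial programs of bounded degree and programs with a curvature constraint. The relative Lipschitz condition, by contrast, admits the cone exactly with one constraint. Other lower bounds for nonlinear lifts [3, 13, 14] concern semidefinite and other neighborly cones, and do not separate the Lorentz cone from convex quadratic constraints.

Several tools are borrowed. The passage from lifts to nonnegative factorizations is due to Yannakakis [16]; approximate versions appear in [2, 6]. The counting in Theorem 3 is a robust form of the face counting in [1, 5]. The Borsuk–Ulam theorem is used for a related rank bound in [7], and the estimate of barrier parameters at a corner follows [10, 11]. The step that brings nonlinear constraints within reach of these tools is to continue a lifted generator of the cone beyond the apex.

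## 1. FORMULATIONS AND CONDITIONS

Let $n\ge2$, and let $B\subset\mathbb R^n$ be compact and convex with $0$ in its interior. Write $\|x\|_B$ for its gauge. For $0\le a<1$ the set to be described is

$$C_a:=\{(x,t)\mid \|x\|_B\le t,\ a\le t\le1\}.$$

For $a>0$ the apex has been cut off. We speak of the *Lorentz case* if $B$ is the Euclidean unit ball.

**Definition ($\epsilon$-formulation)**
An $\epsilon$-formulation of $C_a$ with $m$ constraints consists of convex functions $f_1,\dots,f_m\in C^2(\mathbb R^N)$ and an affine map $\pi:\xi\mapsto(x(\xi),t(\xi))$ such that $P:=\{\xi\mid f_i(\xi)\le0,\ 1\le i\le m\}$ satisfies

$$C_a\ \subset\ \pi(P)\ \subset\ \{(x,t)\mid \|x\|_B\le t+\epsilon\}.\tag{1.1}$$

Here $\epsilon>0$, and neither $N$ nor the size of the data is restricted.

The additive error matters. If one required $\|x\|_B\le(1+\epsilon)t$ down to the apex, then the tangent cone of a strictly feasible $P$ above the apex would already be a linear formulation. Under (1.1) the apex may be rounded off, and smoothness alone gives no lower bound: the single constraint $(\|x\|_2^2+\epsilon^2)^{1/2}\le t+\epsilon$ serves in the Lorentz case.

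### 1.1. Classes of Constraint Functions

#### 1.1.1. Curvature constraint

For $\kappa\ge1$ let $\mathcal C_\kappa$ be the class of convex $C^2$-functions with

$$D^2f(\xi)[h,h]\le\kappa^2D^2f(\zeta)[h,h]\qquad\text{for all }\xi,\zeta,h.\tag{1.2}$$

Unlike [8, Section 1.1.4], we admit singular Hessians and impose (1.2) on the whole space. Section 2.5 treats the case where it holds on $P$ only.

#### 1.1.2. Convex polynomials

For $d\ge2$ let $\mathcal P_d$ be the class of polynomials of degree at most $d$ that are convex on the whole space. The linear and convex quadratic functions form the class $\mathcal Q=\mathcal C_1=\mathcal P_2$.

Each of these classes contains the affine functions and is closed under nonnegative combinations and affine substitutions.

#### 1.1.3. Relative Lipschitz condition and barriers

Let $\varphi=-\ln(-f)$ and $\|h\|_y^2=D^2\varphi(y)[h,h]$. The relative Lipschitz condition of [8] with constant $M$ asks that

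$$\big|(D^2f(y+h)-D^2f(y))[z,z]\big|\le M\|h\|_y\,D^2f(y)[z,z]\tag{1.3}$$

for all strictly feasible $y$, all $z$, and all $h$ with $\|h\|_y\le0.5/(1+M^{1/3})$.

**Remark 1**
On the Lorentz cone the function $f(x,t)=-(t^2-\|x\|_2^2)^{1/4}$ is convex and satisfies (1.3) with $M=64$, for every $n$.

**Proof:** Section 3.2.1. ■

A *$\vartheta$-barrier* for a convex set is a convex $C^3$-function $F$ on its relative interior that tends to infinity at the boundary and satisfies

$$|D^3F[h,h,h]|\le2D^2F[h,h]^{3/2},\qquad DF[h]^2\le\vartheta D^2F[h,h].$$

The usual iteration estimate is proportional to $\sqrt\vartheta$. The function $-\ln(t^2-\|x\|_2^2)$ is a $2$-barrier for the Lorentz cone [11], so in the Lorentz case $C_a$ has a $4$-barrier.

### 1.2. The Constant $K$

From now on all $f_i$ belong to one of the three classes. The class enters our bounds only through the following number $K\ge4$.

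| class | $K$ for $a=0$ | $K$ for $0<a<1$ |
|---|---|---|
| $\mathcal Q$ | $4$ | $K_a$ |
| $\mathcal C_\kappa$ | $5\kappa$ | $\kappa^2K_a$ |
| $\mathcal P_d$ | $2d^2$ | $(8/(1-a))^d$ |

Here

$$c:=\frac{1+a}2,\qquad r:=\frac{1-a}2,\qquad K_a:=\frac{2c}{r^2}=\frac{4(1+a)}{(1-a)^2}.$$

The next lemma says that a constraint which is nearly active along a feasible segment remains nearly satisfied some way beyond it.

**Lemma 1**
There is a number $\tau\ge1/(2K)$, depending only on $a$ and the class, with the following property. If $g:\mathbb R\to\mathbb R$ is in the class and $g(a)\le0$, $g(1)\le0$, then

$$g(-\tau)\le(2\tau K-1)\,(-g(c)).$$

**Proof:** Section 3.2.2. ■

### 1.3. Normalization and Multipliers

We may assume that $P$ has a strictly feasible point. To see this, replace $\mathbb R^N$ by the affine hull of $P$. A function $f_i$ that vanishes at an interior point of $P$ then vanishes on all of $P$, by convexity. Being a polynomial or satisfying (1.2), it vanishes identically and can be ignored. For the same reason, linear equations need not be counted as constraints.

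For $v$ in the polar set $B^\circ$, the affine function $\ell_v(\xi):=t(\xi)-v^Tx(\xi)$ is at least $-\epsilon$ on $P$. Lagrangian duality gives a vector $\lambda(v)\in\mathbb R^m_+$ with

$$L_v(\xi):=\epsilon+\ell_v(\xi)+\sum_{i=1}^m\lambda_i(v)f_i(\xi)\ \ge0\qquad\text{for all }\xi\in\mathbb R^N.\tag{1.4}$$

We fix one such vector for each $v$. Inserting a strictly feasible point shows that these vectors are uniformly bounded.

## 2. BOUNDS AND EXAMPLES

### 2.1. Linearization at the Apex

We begin with arbitrary cones. Let $\sigma\ge1$ be such that $-B\subset\sigma B$.

**Theorem 1**
Suppose $C_0$ has an $\epsilon$-formulation, $\epsilon\le1$, with $m$ constraints from $\mathcal Q$, $\mathcal C_\kappa$ or $\mathcal P_d$. Then it has an $\epsilon'$-formulation with at most $2m+n+2$ linear constraints, where

$$\epsilon'=6(m+n)K\sqrt{\sigma\epsilon}.$$

**Proof:** Section 3.2.3. ■

The theorem is meant for high accuracy. In analogy with the generalized polynomiality of [8, Section 2.8.1], call a family of formulations *polynomial* if $m$ and $K$ are bounded by a polynomial in $n$ and $\ln(1/\epsilon)$. For bases with $\sigma\le n$, apply the theorem with $\epsilon$ equal to a large fixed power of $\epsilon''/n$, where $\epsilon''\le1$ is the desired error. It follows that such a family of cones has polynomial formulations in one of our classes if and only if it has polynomial linear formulations.

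For example, approximating the trace-one positive semidefinite matrices of order $p$ within a fixed factor takes $e^{\Omega(\sqrt p)}$ linear inequalities [4, Theorem 1]. Hence the semidefinite cones have no polynomial formulations in these classes.

### 2.2. A Nonnegative Factorization

For the rest of Section 2 we consider the Lorentz case, with any $0\le a<1$.

For each unit vector $u$ choose points of $P$ above $(au,a)$ and $(u,1)$. Parametrize the line through them as $\xi_u(t)$, so that $\pi(\xi_u(t))=(tu,t)$ for all real $t$. For unit vectors $u,v$ put

$$s_i(u):=-f_i(\xi_u(c))\ge0,\qquad W(u,v):=\sum_{i=1}^ms_i(u)\lambda_i(v),$$

$$\Delta(u,v):=1-u^Tv=\tfrac12\|u-v\|_2^2 .$$

Each constraint contributes a single term of rank one to $W$, however many variables it involves.

**Lemma 2**
For all unit vectors $u,v$,

$$W(u,v)\le\epsilon+\Delta(u,v)\qquad\text{and}\qquad\Delta(u,v)\le2K\max\{\epsilon,W(u,v)\}.\tag{2.1}$$

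**Proof:** We have $\ell_v(\xi_u(t))=t\Delta$. At $t=c$, inequality (1.4) reads $W\le\epsilon+c\Delta$. At $t=-\tau$ it gives, with Lemma 1 applied to each $f_i\circ\xi_u$,

$$\tau\Delta\le\epsilon+(2\tau K-1)W\le2\tau K\max\{\epsilon,W\}.\qquad\blacksquare$$

### 2.3. Fewer than $n$ Constraints

**Theorem 2**
Consider an $\epsilon$-formulation in the Lorentz case with $m<n$ constraints from $\mathcal Q$, $\mathcal C_\kappa$ or $\mathcal P_d$.

(i) Its error satisfies $\epsilon\ge1/K$.

(ii) If $a=0$ and the class is $\mathcal P_d$, then the same error is achieved by one constraint from $\mathcal P_d$, without additional variables.

**Proof:** Section 3.2.4. ■

**Example**
The paraboloid $\|x\|_2^2\le(1+a)t-a$ contains $C_a$ and lies in the half-space $t\ge0$. For $\epsilon=1/K_a$ one has

$$(t+\epsilon)^2-\big((1+a)t-a\big)=(t+\epsilon-c)^2\ge0.$$

So this single constraint is a $(1/K_a)$-formulation, and for convex quadratic constraints the bound (i) is exact. For the other classes it has the right order when $a=0$.

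**Remark 2**
In the Lorentz case, $C_0$ has a $(2/\kappa)$-formulation with one constraint from $\mathcal C_\kappa$, and a $(20/d^2)$-formulation with one constraint from $\mathcal P_d$.

**Proof:** Section 3.2.5. ■

### 2.4. Small Errors and the Barrier Parameter

**Theorem 3**
Consider an $\epsilon$-formulation in the Lorentz case with $m$ constraints from $\mathcal Q$, $\mathcal C_\kappa$ or $\mathcal P_d$. Assume $K\epsilon<1/81$, and put $\Lambda:=\ln\epsilon/\ln(K\epsilon)$. Then

$$k\,\ln\frac{8\Lambda m}{k}\ \ge\ \frac{n-1}8\,\ln\frac1{81K\epsilon}\tag{2.2}$$

holds for $k=m$. If $P$ is bounded and has a $\vartheta$-barrier, it also holds for $k=\min\{m,\vartheta\}$.

In particular, for $\epsilon\le(81K)^{-2}$ these two statements give, respectively,

$$m\ge\frac{n-1}{45}\ln\frac1\epsilon\qquad\text{and}\qquad\vartheta\ge\frac{(n-1)\ln(1/\epsilon)}{16\ln(16m)}.\tag{2.3}$$

**Proof:** Section 3.2.6. ■

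By [1], for $0<\epsilon\le1$ there is a polyhedral cone with $O(n\ln(2/\epsilon))$ inequalities whose projection lies between the cones $\|x\|_2\le t$ and $\|x\|_2\le(1+\epsilon)t$. Adding $a\le t\le1$ makes it an $\epsilon$-formulation. The first bound in (2.3) is therefore sharp up to an absolute factor. For quadratic constraints we obtain the order at every accuracy.

**Corollary**
Fix $0\le a<1$. In the Lorentz case, the least number of convex quadratic constraints in an $\epsilon$-formulation of $C_a$ is

$$1\quad\text{if }\epsilon\ge1/K_a,\qquad\qquad\Theta\big(n\ln(1/\epsilon)\big)\quad\text{if }\epsilon<1/K_a.$$

The implied constants depend only on $a$.

**Proof:** The upper bounds come from the Example and [1]. The lower bound is (2.3) if $\epsilon\le(81K_a)^{-2}$. In the remaining range $\ln(1/\epsilon)$ is bounded in terms of $a$, and Theorem 2 gives $m\ge n$. ■

### 2.5. Extensions

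In [8] the curvature constraint is imposed on the feasible set only. The lower bounds for the Lorentz cone remain true in this setting, with a larger constant.

**Remark 3**
Let the $f_i$ be $C^2$ on an open set, and let $P$ be the subset on which all $f_i\le0$. Assume that $P$ is compact and convex, has a strictly feasible point, and satisfies (1.1) in the Lorentz case. Assume also that the $f_i$ are convex on $P$ and satisfy (1.2) for $\xi,\zeta\in P$. Then Theorem 2(i) and Theorem 3 hold with $K=2\kappa^4K_a$.

**Proof:** Section 3.2.7. ■

### 2.6. Concluding Remarks

#### 2.6.1. The role of boundary singularities

One function satisfying the relative Lipschitz condition describes the Lorentz cone exactly. Under the curvature constraint (1.2), an $\epsilon$-formulation of $C_0$ needs $m\ge n$ or $\kappa\ge1/(5\epsilon)$. So the greater generality of the relative Lipschitz condition survives both additional variables and approximation. A change of barrier does not help either. By (2.2), a bounded formulation with $\epsilon\le(81K)^{-2}$ and $O(n\ln(1/\epsilon))$ constraints admits only barriers with $\vartheta=\Omega(n\ln(1/\epsilon))$.

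#### 2.6.2. Limits of the results

The bound on $\vartheta$ limits the standard iteration estimate. It is not a lower bound on the number of steps that an algorithm takes. Theorem 1 uses the apex, and polynomials that are convex only on $P$ are not covered. If $K$ grows and $\epsilon$ lies between $K^{-2}$ and $K^{-1}$, we have not determined the order of $m$ throughout that range.

## 3. APPENDIX

Section 3.1 collects three auxiliary facts, and Section 3.2 contains the postponed proofs.

### 3.1. Auxiliary Results

**Slope of a nonnegative function:**
Let $K$ be the constant for $a=0$. If $G:\mathbb R\to[0,\infty)$ is in the class, $G(0)\le\epsilon\le\beta$ and $G(1)\le\beta$, then

$$|G'(0)|\le K\sqrt{\epsilon\beta}.\tag{3.1}$$

**Proof:** Let $G\in\mathcal C_\kappa$. Since $G(0)-2G(\frac12)+G(1)\le2\beta$, we have $G''\le8\beta$ at some point. Hence $G''\le8\kappa^2\beta$ everywhere, and

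$$0\le G(y)\le\epsilon+G'(0)y+4\kappa^2\beta y^2\qquad\text{for all }y.$$

This forces $|G'(0)|\le4\kappa\sqrt{\epsilon\beta}$. The case $\kappa=1$ covers $\mathcal Q$.

Let $G\in\mathcal P_d$. Being nonnegative on $\mathbb R$, it equals $|\chi|^2$ for a complex polynomial $\chi$ of degree at most $d/2$. By convexity $|\chi|\le\sqrt\beta$ on $[0,1]$. Markov's inequality [12], applied to the real parts of the unimodular multiples of $\chi$, gives $|\chi'(0)|\le2(d/2)^2\sqrt\beta$. Thus $|G'(0)|\le2|\chi(0)||\chi'(0)|\le d^2\sqrt{\epsilon\beta}$. ■

**Rotation rule:**
If $\phi(y,t)$ is convex on $\mathbb R^2$ and even in $y$, then $\phi(\|x\|_2,t)$ is convex. If $\phi$ is a polynomial, the new function is a polynomial of the same degree.

**Proof:** It equals $\max_{\|w\|_2\le1}\phi(w^Tx,t)$, and an even polynomial contains only even powers of $y$. ■

**Barrier parameter at a corner** (cf. [11, Proposition 2.3.6] and [10, Theorem 4.3.1])**:**
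If $P$ has a strictly feasible point and a $\vartheta$-barrier $F$, then at each $\zeta\in P$ the gradients of the active constraints have rank at most $\vartheta$.

**Proof:** We use two standard properties of barriers [10, 11]:

(a) If $D^2F(\xi)[h,h]<1$, then $\xi+h$ is in the domain of $F$.

(b) $DF(\xi)(\xi'-\xi)\le\vartheta$ for all $\xi'$ in the closure of the domain.

Let the rank be $k\ge1$, and let $T:=\{h\mid Df_i(\zeta)h\le0\text{ for all active }i\}$. Then $P\subset\zeta+T$. By strict feasibility, the interior of $T$ is nonempty and is given by the strict inequalities. For $h$ in this interior, $\zeta+\delta h$ is strictly feasible for small $\delta>0$.

The polyhedral cone $T$ has a chain of faces $T_0\subsetneq\dots\subsetneq T_k=T$. For $1\le j\le k$ choose $p_j$ in the relative interior of $T_j$. Choose also a linear form $e_j$ that is nonnegative on $T$, vanishes on $T_{j-1}$, and has $e_j(p_j)=1$. For small $\theta>0$ put

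$$z:=\sum_{j=1}^k\theta^jp_j\in\operatorname{int}T,\qquad b_j:=e_j(z)=\theta^j(1+O(\theta)).$$

Given $R>0$, take $\delta$ so small that $\tilde F(h):=F(\zeta+\delta h)$ is defined at $z$ and at every $z+2Rp_j$. The point $z-b_jp_j$ is not interior to $T$, since $e_j$ vanishes there. So (a) gives

$$D^2\tilde F(z+yp_j)[p_j,p_j]\ge(b_j+y)^{-2}\qquad(0\le y\le R).$$

By (b), $D\tilde F(z+Rp_j)p_j\le\vartheta/R$. Integration over $y$ now yields

$$-D\tilde F(z)p_j\ge\frac1{b_j}-\frac{1+\vartheta}R .$$

Applying (b) to the points $z$ and $0$, we obtain

$$\vartheta\ge-D\tilde F(z)z\ge\sum_{j=1}^k\theta^j\Big(\frac1{b_j}-\frac{1+\vartheta}R\Big).$$

Let $R\to\infty$ and then $\theta\to0$. ■

### 3.2. Proofs for Sections 1 and 2

#### 3.2.1. Proof of Remark 1

Here $\varphi=-\frac14\ln(t^2-\|x\|_2^2)$ is one quarter of a $2$-barrier. With the estimate for symmetric trilinear forms [8, (3.2)] this gives, in the local norm of $\varphi$,

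$$|D\varphi[z]|\le\|z\|/\sqrt2,\qquad|D^3\varphi[h,z,z]|\le4\|h\|\|z\|^2.$$

Since $f=-e^{-\varphi}$,

$$D^2f[z,z]=e^{-\varphi}\big(\|z\|^2-D\varphi[z]^2\big)\ge\tfrac12e^{-\varphi}\|z\|^2,$$

so $f$ is convex. One more differentiation gives

$$D^3f[h,z,z]=-D\varphi[h]\,D^2f[z,z]+e^{-\varphi}\big(D^3\varphi[h,z,z]-2D\varphi[z]\,D^2\varphi[h,z]\big).$$

Its absolute value is at most $\big(2^{-1/2}+2(4+\sqrt2)\big)\|h\|D^2f[z,z]\le12\|h\|D^2f[z,z]$.

For $M=64$, condition (1.3) concerns steps with $\delta:=\|h\|_y\le1/10$. By [8, Lemma 2] with $\alpha=4$, the point $y+\theta h$ is strictly feasible and $\|h\|_{y+\theta h}\le\delta/(1-2\theta\delta)$ for $0\le\theta\le1$. Integrating the logarithmic derivative of $D^2f(y+\theta h)[z,z]$ gives, for $z\ne0$,

$$(1-2\delta)^6\le\frac{D^2f(y+h)[z,z]}{D^2f(y)[z,z]}\le(1-2\delta)^{-6}.$$

For $\delta\le1/10$ both bounds are within $29\delta$ of $1$. ■

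#### 3.2.2. Proof of Lemma 1

Put $G(y):=g(c-ry)$, $s:=-g(c)\ge0$ and $\rho:=(c+\tau)/r$. Then $G(\pm1)\le0$ and $G(0)=-s$, and the claim is that $G(\rho)+s\le2\tau Ks$. By convexity,

$$-2s\le2G(0)-G(-y)\le G(y)\le0\qquad(|y|\le1).\tag{3.2}$$

*Classes $\mathcal C_\kappa$ and $\mathcal Q$.* Since $G(1)-2G(0)+G(-1)\le2s$, we have $G''\le2s$ at some point, and so $G''\le2\kappa^2s$ everywhere. Linear interpolation at $0$ and $1$, with its remainder term, gives for $\rho>1$

$$G(\rho)\le(\rho-1)s+\kappa^2\rho(\rho-1)s\le(\kappa^2\rho^2-1)s.$$

For $\tau=c$ we have $\rho^2=2\tau K_a$. This proves the claim with $K=\kappa^2K_a$ for every $a$, which includes both entries for $\mathcal Q$.

For $a=0$ we may take $\tau=1/(2\kappa)$ instead, so that $\rho=1+1/\kappa$. A second difference at $1$, together with (3.2), gives

$$G(\rho)\le2G(1)-G(1-1/\kappa)+\kappa^{-2}\sup G''\le4s.$$

This is the claim with $K=5\kappa$.

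*Class $\mathcal P_d$.* By (3.2), $|G+s|\le s$ on $[-1,1]$. The extremal property of the Chebyshev polynomial $T_d$ [12] gives $G(\rho)+s\le sT_d(\rho)$.

For $a=0$ take $\tau=d^{-2}$. Then $\rho=1+2d^{-2}\le\cosh(2/d)$, so $T_d(\rho)\le\cosh2<4=2\tau K$.

For $a>0$ take $\tau=c\ge\frac12$. Then $T_d(\rho)\le(2\rho)^d\le(8/(1-a))^d\le2\tau K$. ■

#### 3.2.3. Proof of Theorem 1

We linearize the constraints above the apex, and then add a simplex that keeps the linearization error under control.

Choose $o\in P$ with $\pi(o)=0$. For a small $\theta>0$ choose a polytope $B_0$ with $B_0\subset B\subset(1+\theta)B_0$. For each vertex $b_j$ of $B_0$ choose $\xi_j\in P$ above $(b_j,1)$, and define $z_j=(b_j,y_j)\in\mathbb R^n\times\mathbb R^m$ by

$$(y_j)_i:=f_i(o)+Df_i(o)(\xi_j-o)\le f_i(\xi_j)\le0.$$

For $v\in B^\circ$ let $E_v(x,y):=1-v^Tx+\lambda(v)^Ty$. By (1.4), the function $G(p):=L_v(o+p(\xi_j-o))$ is a nonnegative member of the class. It satisfies

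$$G(0)\le\epsilon,\qquad G(1)\le\epsilon+1-v^Tb_j\le3\sigma,\qquad G(0)+G'(0)=\epsilon+E_v(z_j).$$

From (3.1) and $K\ge4$ it follows that

$$|E_v(z_j)|\le\epsilon+K\sqrt{3\sigma\epsilon}\le1.99\,K\sqrt{\sigma\epsilon}=:\eta.\tag{3.3}$$

The affine hull $A$ of the points $z_j$ has some dimension $q\le m+n$. Among these points choose $q+1$ that span a simplex of largest volume, and let $\beta_0,\dots,\beta_q$ be the corresponding barycentric coordinates on $A$. Replacing the $l$-th vertex by $z_j$ multiplies the volume by $|\beta_l(z_j)|$, so $|\beta_l(z_j)|\le1$. Hence all $z_j$ lie in the polytope

$$Q:=\{z=(x,y)\in A\mid y\le0,\ \ \beta_l(z)\ge-1\text{ for }0\le l\le q\}.$$

It has at most $2m+n+1$ facets.

On $Q$ the $\beta_l$ sum to $1$ and at most $q$ of them are negative, so $\sum_l|\beta_l|\le2q+1\le3(m+n)$. Since $E_v$ is affine, (3.3) gives $|E_v|\le3(m+n)\eta$ on $Q$. For $(x,y)\in Q$ and all $v\in B^\circ$ we conclude that

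$$v^Tx=1+\lambda(v)^Ty-E_v(x,y)\le1+3(m+n)\eta.$$

The image $B'$ of $Q$ under $(x,y)\mapsto(1+\theta)x$ contains $B$. Since $3(m+n)\eta<\epsilon'$, it lies in $(1+\epsilon')B$ if $\theta$ is small enough. The cone over $Q$, cut off by $t\le1$, is the required linear formulation. ■

#### 3.2.4. Proof of Theorem 2

Let $\eta>0$. Choose finitely many unit vectors $w$ and a continuous partition of unity $(p_w)$ on the unit sphere such that $p_w(v)=0$ for $\|v-w\|_2\ge\eta$. The map

$$\bar\lambda(v):=\sum_wp_w(v)\lambda(w)$$

is continuous from $S^{n-1}$ to $\mathbb R^m$, and $m\le n-1$. By the Borsuk–Ulam theorem there is a $v$ with $\bar\lambda(v)=\bar\lambda(-v)$.

(i) Suppose $K\epsilon<1$, and take $\eta$ so small that

$$\frac{2-\eta^2/2}{2K}>\epsilon+\frac{\eta^2}2.$$

If $p_w(v)>0$, then $W(v,w)\le\epsilon+\eta^2/2$ by the first inequality in (2.1). If $p_w(-v)>0$, then $\Delta(v,w)>2-\eta^2/2$, and the second inequality gives $W(v,w)>\epsilon+\eta^2/2$. Averaging yields $s(v)^T\bar\lambda(v)<s(v)^T\bar\lambda(-v)$, a contradiction.

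(ii) Average (1.4) over $w$, once with the weights $p_w(v)$ and once with $p_w(-v)$. Then let $\eta\to0$ along a sequence for which $v$ and the bounded vectors $\bar\lambda(v)$ converge. We obtain a unit vector $v$ and a nonnegative combination $\Phi$ of the $f_i$ with

$$\Phi(\xi)\ge|v^Tx(\xi)|-t(\xi)-\epsilon\qquad\text{for all }\xi.$$

Let $\iota:\mathbb R^2\to\mathbb R^N$ be an affine map that sends $(0,0)$ and $(\pm1,1)$ to points of $P$ above $(0,0)$ and $(\pm v,1)$. Then $\pi(\iota(y,t))=(yv,t)$. The polynomial

$$\phi(y,t):=\tfrac12\big(\Phi(\iota(y,t))+\Phi(\iota(-y,t))\big)$$

is convex and even in $y$. It is nonpositive for $|y|\le t\le1$, and it is at least $|y|-t-\epsilon$ everywhere. By the rotation rule, $\phi(\|x\|_2,t)\le0$ is the required constraint. ■

#### 3.2.5. Proof of Remark 2

Let $\omega\ge0$ be smooth on $\mathbb R$ and not identically zero on $[0,2]$. Define $\psi$ by $\psi''=\omega$ and $\psi(2)=\psi'(2)=0$. Then $\psi$ is convex and nonnegative, and it is nonincreasing on $(-\infty,2]$. Put

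$$f(x,t):=\psi(t-\|x\|_2)+\psi(t+\|x\|_2)-2\psi(0).$$

This function is convex by the rotation rule. It is smooth because the right-hand side is a smooth even function of $\|x\|_2$. On $C_0$ both arguments of $\psi$ lie in $[0,2]$, so $f\le0$ there. Conversely, $f\le0$ implies

$$\psi(0)+\psi'(0)(t-\|x\|_2)\le\psi(t-\|x\|_2)\le2\psi(0).$$

We thus have an $\epsilon$-formulation with

$$\epsilon=\frac{\psi(0)}{-\psi'(0)}=\frac{\int_0^2y\,\omega(y)\,dy}{\int_0^2\omega(y)\,dy}.$$

*Class $\mathcal C_\kappa$.* The step function equal to $\kappa^2$ on $[0,2/(\kappa+1)]$ and to $1$ elsewhere gives the quotient $2/(\kappa+1)$. Hence some smooth $\omega$ with $1\le\omega\le\kappa^2$ gives $\epsilon\le2/\kappa$. Applying the rotation rule with $\psi(y)-y^2/2$ and $\kappa^2y^2/2-\psi(y)$ in place of $\psi$ shows that $2I\preceq D^2f\preceq2\kappa^2I$. So (1.2) holds.

*Class $\mathcal P_d$.* Let $l=\lfloor d/2\rfloor$, and let $z_1$ be the largest zero of the Legendre polynomial $P_l$. Define $\omega$ by $\omega(1-z)=\big(P_l(z)/(z-z_1)\big)^2$. Then $f$ has degree $2l\le d$. Orthogonality gives $\int_{-1}^1(z-z_1)\,\omega(1-z)\,dz=0$, so $\epsilon=1-z_1$. Bruns' bound $z_1\ge\cos\frac{2\pi}{2l+1}$ [15, Theorem 6.21.2] yields $\epsilon\le2\pi^2/d^2<20/d^2$. ■

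#### 3.2.6. Proof of Theorem 3

Suppose first that each $\lambda(v)$ has at most $k$ nonzero entries, where $k$ is an integer with $1\le k\le m$. We show that a coarse rounding of $\lambda(v)$ nearly determines $v$, and then count the possible roundings. Put

$$\delta:=K\epsilon,\qquad R:=\delta^{-1/2}>9,\qquad\gamma:=\frac{R\epsilon}{2m},\qquad y:=\frac mk\ge1.$$

Note that $\Lambda\ge1$ and $\log_R(1/\epsilon)=2\Lambda$.

*A separated set.* Take a maximal subset of the unit ball of $\mathbb R^{n-1}$ with mutual distances at least $3\delta^{1/4}$, and lift it to the upper hemisphere. This gives a set $U\subset S^{n-1}$ with the same separation. By comparison of volumes,

$$|U|\ge(81\delta)^{-(n-1)/4}.\tag{3.4}$$

*Scaling.* Let $\bar s_i$ be the mean of $s_i$ over $U$. Put $\hat\lambda_i:=\bar s_i\lambda_i$ and $\hat s_i:=s_i/\bar s_i$, with $\hat s_i:=0$ if $\bar s_i=0$. Then $W(u,v)=\hat s(u)^T\hat\lambda(v)$ on $U\times U$. Averaging the first inequality in (2.1) over $u$ gives

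$$\sum_i\hat\lambda_i(v)\le\epsilon+2\le3.$$

The mean of $\sum_i\hat s_i(u)$ is at most $m$. So the set $U'$ of points with $\sum_i\hat s_i(u)\le2m$ contains at least half of $U$.

*Rounding.* Let $j_i(v)$ be the least integer $j\ge0$ with $\hat\lambda_i(v)\le\gamma R^j$. Suppose $u,v\in U'$ have the same vector $j$. Then $\hat\lambda_i(v)\le R\hat\lambda_i(u)+\gamma$ for all $i$, and therefore

$$W(u,v)\le R\,W(u,u)+2m\gamma\le2R\epsilon.$$

The second inequality in (2.1) gives $\|u-v\|_2^2\le8KR\epsilon=8\sqrt\delta$. Distinct points of $U$ have squared distance at least $9\sqrt\delta$, so $u=v$. Thus $j$ is injective on $U'$.

*Counting.* The vector $j(v)$ vanishes outside some set of $k$ indices, and $j_i\le1+\log_R(1+\hat\lambda_i/\gamma)$. Moreover,

$$1+\frac3{k\gamma}=1+\frac{6y}{R\epsilon}\le\frac y\epsilon .$$

Concavity of the logarithm now gives

$$\sum_ij_i(v)\le k+k\log_R\frac y\epsilon\le k(1+\ln y+2\Lambda)=:J.$$

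There are at most $(ey)^k$ sets of $k$ indices. On each of them, the number of nonnegative integer vectors with sum at most $J$ is

$$\binom{\lfloor J\rfloor+k}k\le\big(e(2+\ln y+2\Lambda)\big)^k\le(4e\Lambda y)^k.$$

Hence $|U|\le2(4e^2\Lambda y^2)^k\le(8\Lambda y)^{2k}$. Together with (3.4) this proves (2.2) for the given $k$, and in particular for $k=m$.

*Barriers.* If $P$ is bounded, then $\ell_v$ attains its minimum on $P$, and any Kuhn–Tucker multipliers at a minimizer satisfy (1.4). By Carathéodory's theorem they can be chosen so that the nonzero ones belong to linearly independent active gradients. By the corner estimate in Section 3.1, there are then at most $\vartheta$ of them. The left-hand side of (2.2) increases with $k$ on $(0,m]$, so (2.2) holds for $k=\min\{m,\vartheta\}$.

Finally, $\epsilon\le(81K)^{-2}$ implies $81K\epsilon\le\sqrt\epsilon$ and $\Lambda\le2$. Then (2.2) gives $k\ln(16m/k)\ge\frac{n-1}{16}\ln(1/\epsilon)$. Both bounds in (2.3) follow, since $16\ln16<45$ and $k\ge1$. ■

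#### 3.2.7. Proof of Remark 3

Let $\zeta$ minimize $\ell_v$ on $P$. By strict feasibility there are Kuhn–Tucker multipliers $\lambda(v)$ at $\zeta$, and we choose them supported on linearly independent gradients. With the tangent functions $\tilde f_i(\xi):=f_i(\zeta)+Df_i(\zeta)(\xi-\zeta)$ we have

$$\ell_v+\sum_i\lambda_i(v)\tilde f_i\equiv\ell_v(\zeta)\ge-\epsilon\qquad\text{on }\mathbb R^N.\tag{3.5}$$

Fix $i$ and $u$. Write $\mu:=\xi_u(c)$, $h:=\xi_u(a)-\mu$, $s:=s_i(u)$ and $b:=f_i(\mu)-\tilde f_i(\mu)\ge0$. Then

$$\tilde f_i(\mu)=-s-b\le-s.\tag{3.6}$$

Since $\mu\pm h\in P$, Taylor's formula and (1.2) show that throughout $P$

$$D^2f_i[h,h]\le2\kappa^2s,\qquad D^2f_i[\mu-\zeta,\mu-\zeta]\le2\kappa^2b.$$

Also $Df_i(\mu)h\le s$ by convexity. Integrating from $\mu$ to $\zeta$ and using the Cauchy–Schwarz inequality gives $Df_i(\zeta)h\le s+2\kappa^2\sqrt{sb}$.

With $\rho=2c/r$ we have $\xi_u(-c)=\mu+\rho h$. Therefore

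$$\tilde f_i(\xi_u(-c))\le-s-b+\rho s+2\rho\kappa^2\sqrt{sb}\le(\rho-1+\kappa^4\rho^2)s\le(2cK-1)s.\tag{3.7}$$

Inserting (3.6) and (3.7) into (3.5) proves (2.1), as in Lemma 2 with $\tau=c$. The proofs of Theorem 2(i) and Theorem 3 use only (2.1), the support of the multipliers, and the corner estimate. The last of these needs convexity on $P$ only. ■

## References

[1] A. Ben-Tal, A. Nemirovski, "On polyhedral approximations of the second-order cone", *Mathematics of Operations Research* 26 (2001) 193–205.

[2] S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer, "Approximate constraint satisfaction requires large LP relaxations", *Journal of the ACM* 63 (2016); arXiv:1309.0563.

[3] H. Fawzi, "On representing the positive semidefinite cone using the second-order cone", *Mathematical Programming* 175 (2019) 109–118.

[4] H. Fawzi, "On polyhedral approximations of the positive semidefinite cone", *Mathematics of Operations Research* 46 (2021); arXiv:1811.09649.

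[5] M. X. Goemans, "Smallest compact formulation for the permutahedron", *Mathematical Programming* 153 (2015) 5–11.

[6] J. Gouveia, P. A. Parrilo, R. R. Thomas, "Approximate cone factorizations and lifts of polytopes", *Mathematical Programming* 151 (2015) 613–637.

[7] H. Hatami, K. Hosseini, X. Meng, "A Borsuk–Ulam lower bound for sign-rank and its applications", *Proc. 55th ACM Symposium on Theory of Computing* (2023).

[8] F. Jarre, "Interior-point methods for convex programming", Technical Report SOL 90-16, Stanford University (1990).

[9] S. Mehrotra, J. Sun, "An interior point algorithm for solving smooth convex programs based on Newton's method", Technical Report 88-08, Northwestern University (1988).

[10] Yu. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).

[11] Yu. Nesterov, A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

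[12] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. (Wiley, New York, 1990).

[13] J. Saunderson, "Limitations on the expressive power of convex cones without long chains of faces", *SIAM Journal on Optimization* 30 (2020); arXiv:1902.06401.

[14] D. Song, P. A. Parrilo, "On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones", arXiv:2105.02080 (2021).

[15] G. Szegő, *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, Providence, 1975).

[16] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs", *Journal of Computer and System Sciences* 43 (1991) 441–466.
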